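\documentclass[12pt,notitlepage]{article}
\usepackage[authoryear,round]{natbib}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{indentfirst}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ER}{\exists\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Doubling, Tripling and Cycles: \\ When Trade Occurs in the Markov Chain Economy of Multiple AI Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the Markov chain economy of Cai, Lu, Xu, Xu and Zheng, human and AI agents choose fixed spending patterns to maximize their long-term utility. Those authors showed that two agents can trade in equilibrium exactly when each at least doubles its utility per dollar by buying from the other. We find the exact condition for any number of agents, each starting with some currency. An equilibrium with trade exists if and only if, for some $k\geq2$, there is a cycle of $k$ agents in which each gains a factor of at least $k$ by buying from the next. This can be checked in polynomial time, and we give the corresponding condition for discounted utility. We then ask whether humans buy from AI agents in some equilibrium, assuming undiscounted utility and positive utility from self-production. This question has a sharp threshold at tripling. If no AI agent can triple its utility per dollar by buying from a human, the answer is yes exactly when some AI agent and some human pass the two-agent doubling test. Once a factor of exactly three is allowed, the question is complete for the existential theory of the reals, even with a single AI agent.
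\end{abstract}

\newpage

\section{Introduction}

AI agents are beginning to buy and sell with little human oversight, and economists have started to ask what markets with such participants will look like \citep{hadfield2025}. For humans, a basic concern is whether a better supplier makes them better off. A dollar paid to a powerful AI agent may buy a great deal today, but the buyer can spend it again only if somebody eventually pays it back.

\citet{cai2026} study this concern in a game built on the Markov chain model of \citet{cai2023}. Each agent divides its currency among suppliers in fixed proportions, and its payoff is its long-term utility per episode. Their main result describes all equilibria for two agents: trade is possible exactly when both agents at least double their utility per dollar relative to self-production. For more agents they analyze particular economies. In one of them, two AI agents are better suppliers than two humans for every buyer, and no equilibrium has trade between the groups. Two questions remain. What replaces the doubling condition when there are $n$ agents with arbitrary utilities? And when can humans benefit from AI agents in equilibrium?

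We answer the first question completely. Trade occurs in some equilibrium if and only if there is a cycle of $k\geq2$ agents, each of whom gains a factor of at least $k$ by buying from the next (Theorem \ref{thm:cycle}). The doubling condition is the case $n=2$. The theorem covers all non-negative utility matrices and all equilibria, including those in which agents split their spending, and it gives a polynomial-time algorithm. We also obtain the exact condition under discounted utility (Theorem \ref{thm:discount}), a setting which \citet{cai2026} leave for future work.

For the second question we use undiscounted utility and assume that self-production has positive utility. The answer depends on how much the \emph{AI agents} gain from humans. If all these gains are below a factor of three, humans buy from AI agents in some equilibrium exactly when one human and one AI agent pass the doubling test (Theorem \ref{thm:below3}). This turns the four-agent impossibility result into a necessary and sufficient condition for groups of any size. At a factor of exactly three, the question becomes as hard as deciding whether a system of polynomial equations has a real solution, that is, $\ER$-complete (Theorem \ref{thm:at3}). When larger gains are allowed, it is NP-hard even for utilities that are specified only up to open intervals (Theorem \ref{thm:robust}). So, unless $\mathrm{P}=\mathrm{NP}$, the second question has no efficiently checkable answer in general.

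Several of our tools come from earlier research. The link between best responses and return times is familiar from work on PageRank \citep{avrachenkov2006,hopcroft2008,catalano2025}. In the buck-holding game of \citet{cominetti2022}, each player maximizes its stationary mass, which corresponds to an agent who values all its available suppliers equally. Discounted games in which each player controls one state and is rewarded there are studied by \citet{jin2023}, and \citet{yang2026} place the present economy in a multi-agent Markov decision process with time-varying spending. Questions about equilibria are known to be $\ER$-complete for normal-form games \citep{schaefer2017} and for perfect-information stochastic games \citep{hansen2020}. Those reductions choose the payoff tables or the game graph, whereas ours can choose only the utility matrix. To our knowledge, the cycle conditions and the threshold at tripling are new.

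Section \ref{sec:model} sets up the model and describes optimal strategies. Section \ref{sec:n} determines when trade occurs among $n$ agents. Section \ref{sec:ai} treats trade between AI agents and humans, and Section \ref{sec:conclusions} concludes.

\section{Mathematical Model}\label{sec:model}

We use the model and notation of \citet{cai2026}. There are $n\geq 2$ agents. Agent $j$ chooses column $j$ of a column-stochastic spending matrix $P$, where $P_{ij}$ is the share of its currency paid to Agent $i$ in each episode. Each dollar so paid gives Agent $j$ utility $U_{ij}\geq0$. The case $i=j$ is self-production.

Currency evolves by $x^{t+1}=Px^t$. Throughout, the entries of $x^0$ are positive and sum to $1$. The long-term currency vector and the payoff of Agent $j$ are
\[
x=\lim_{t\to\infty}\frac{x^0+\cdots+x^{t-1}}{t},
\qquad
V_j=x_j\sum_iP_{ij}U_{ij}.
\]
The limit exists for every $P$, and we do not assume irreducibility. The matrix $P$ is an \emph{equilibrium} if no agent can raise its payoff by changing its own column.

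For $i\neq j$, the \emph{link} $j\to i$ stands for Agent $j$ buying from Agent $i$. If $U_{jj}>0$, its \emph{gain} is $U_{ij}/U_{jj}$. The link is \emph{active} if $x_jP_{ij}>0$, and $P$ \emph{has trade} if some link is active.

Consider the Markov chain that moves from $j$ to $i$ with probability $P_{ij}$. We call its closed communicating classes \emph{markets}. Thus $x_j>0$ exactly when Agent $j$ belongs to a market. For a vector $v$ and a set $K$ we write $v(K)=\sum_{j\in K}v_j$. If a market $K$ has stationary distribution $\pi$, then $x_j=x(K)\pi_j$ for $j\in K$.

\subsection{Optimal strategies and round-trip times}

Let $\tau_{ij}$ be the time at which the chain started from $i$ first visits $j$, with $\tau_{jj}=0$. The \emph{round-trip time}
\[
T_{ij}=1+\E\tau_{ij}
\]
is the mean number of episodes until a dollar paid by $j$ to $i$ is back with $j$. It does not depend on column $j$ of $P$. We use two standard facts \citep{kemeny1960}. Within a market $K$, the round-trip times are the unique solution of
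\begin{equation}\label{eq:rec}
T_{jj}=1,\qquad T_{ij}=1+\sum_{k\in K}P_{ki}T_{kj}\quad(i\neq j),
\end{equation}
and the mean return time to $j$ is given by Kac's formula
\begin{equation}\label{eq:kac}
\sum_{i\in K}P_{ij}T_{ij}=1/\pi_j .
\end{equation}
Put $\lambda_j=\pi_j\sum_iP_{ij}U_{ij}$. We call the market $K$ \emph{stable} if
\begin{equation}\label{eq:stable}
U_{ij}\leq\lambda_jT_{ij}\qquad\text{for all }i,j\in K.
\end{equation}

\begin{proposition}\label{prop:eq}
\begin{enumerate}
\item[(a)] In an equilibrium every market is stable. If all $U_{jj}>0$, then in an equilibrium every agent belongs to a market.
\item[(b)] If every agent belongs to a stable market, then $P$ is an equilibrium.
\item[(c)] In a stable market, \eqref{eq:stable} is an equality whenever $P_{ij}>0$. Hence each of its active links $j\to i$ satisfies
\begin{equation}\label{eq:active}
U_{ij}=\lambda_jT_{ij}\geq T_{ij}U_{jj}\geq2U_{jj}.
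\end{equation}
\end{enumerate}
\end{proposition}

\begin{proof}
Let Agent $j$ of a market $K$ switch to a column $\sigma$ supported in $K$. The set $K$ stays closed. The amount $x(K)$ is unchanged, because it depends only on $x^0$ and the columns outside $K$. Every agent of $K$ can still reach $j$, so $K$ contains exactly one market of the new chain, and that market contains $j$. By Kac's formula the new payoff is
\[
x(K)\,\frac{\sum_{i\in K}\sigma_iU_{ij}}{\sum_{i\in K}\sigma_iT_{ij}} .
\]
The fraction is an average of the numbers $U_{ij}/T_{ij}$, with weights proportional to $\sigma_iT_{ij}$. It equals $\lambda_j$ for the original column. So no such switch is profitable if and only if \eqref{eq:stable} holds for this $j$, and in that case equality holds whenever $P_{ij}>0$. Taking $i=j$ in \eqref{eq:stable} gives $\lambda_j\geq U_{jj}$, and $T_{ij}\geq2$ for $i\neq j$. This proves (c) and the first claim of (a).

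An agent outside all markets has payoff $0$, while self-production gives it at least $x^0_jU_{jj}$. This proves the second claim of (a). For (b), it remains to consider a switch that pays an agent of another market. Currency never returns from there, so the deviating agent becomes transient and receives $0$.
\end{proof}

An agent who only self-produces forms a stable market. Any stable market therefore extends to an equilibrium in which all other agents self-produce.

\section{Equilibria for the $n$-agent model}\label{sec:n}

\subsection{Existence of an equilibrium with trade}

A \emph{cycle} of length $k\geq2$ consists of links $j_1\to j_2\to\cdots\to j_k\to j_1$ among distinct agents. We call it \emph{admissible} if
\[
U_{ij}\geq k\,U_{jj}\qquad\text{for each of its links }j\to i.
\]
In the \emph{ring profile} of a cycle, each agent on the cycle spends everything on the next one, and all other agents self-produce.

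\begin{theorem}\label{thm:cycle}
For every $n$ and every non-negative utility matrix $U$, an equilibrium with trade exists if and only if there is an admissible cycle. The ring profile of every shortest admissible cycle is such an equilibrium. One can find it, or decide that none exists, with $O(n^4)$ operations.
\end{theorem}

\begin{proof}
Suppose that an equilibrium has trade. Then some market has at least two agents, so its active links contain a cycle. Take a shortest one, of length $k$, and let $j\to i$ be one of its links. A path of active links from $i$ to $j$ with fewer than $k-1$ steps would give a shorter cycle. Hence $\tau_{ij}\geq k-1$ with probability one, and $T_{ij}\geq k$. By \eqref{eq:active} the cycle is admissible.

Conversely, take the ring profile of a shortest admissible cycle, of length $k$. If $j^+$ follows $j$ on the cycle, then $\lambda_j=U_{j^+j}/k\geq U_{jj}$. For $i$ on the cycle, $T_{ij}$ is the number $\ell$ of agents on the path along the cycle from $i$ to $j$, counting both ends. Suppose that \eqref{eq:stable} fails, so that $U_{ij}>\ell\lambda_j$. Then $i\neq j$ and $i\neq j^+$, so $2\leq\ell<k$. The link $j\to i$ and the path from $i$ to $j$ form a cycle of length $\ell$. This cycle is admissible: $U_{ij}>\ell U_{jj}$, and its other links satisfy the requirement with the larger factor $k$. That contradicts the choice of $k$. So the ring is a stable market, and Proposition \ref{prop:eq}(b) applies.

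For the algorithm, go through $k=2,\ldots,n$. For each $k$, use breadth-first search from every agent to look for a cycle of length at most $k$ among the links with $U_{ij}\geq kU_{jj}$. Any such cycle is admissible, and the first one found is a shortest admissible cycle. Each value of $k$ takes $O(n^3)$ operations.
\end{proof}

\textbf{Remarks}: For $n=2$ this is the condition $U_{21}\geq2U_{11}$, $U_{12}\geq2U_{22}$ of \citet{cai2026}. For larger $n$, cycles of every length matter. Let $U_{jj}=1$ and $U_{j+1,j}=g$, with indices modulo $n$, and let all other entries be $0$. Trade is possible exactly when $g\geq n$. So for $n\geq3$ a mutually doubling pair is not necessary for trade, and no gain independent of $n$ is sufficient along a cycle.

\subsection{The partial adoption equilibrium}

\citet{cai2026} also find a two-agent equilibrium in which each agent buys from both suppliers. Its $n$-agent version follows from the classical fact that mean passage times determine a chain \citep{kemeny1960}. Let $\mathbf 1$ be the all-ones vector and $J=\mathbf1\mathbf1^{\top}$.

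\begin{proposition}\label{prop:partial}
Assume that all $U_{jj}>0$, and let $R_{ij}=U_{ij}/U_{jj}$. At most one equilibrium has all its entries positive. It exists if and only if $R$ is invertible, $R^{-1}\mathbf1$ is positive, and the matrix $P$ defined by
\[
P^{\top}=I+(D-J)R^{-1},\qquad D=\mathrm{diag}(1/\pi_j),\qquad \pi=\frac{R^{-1}\mathbf1}{\mathbf1^{\top}R^{-1}\mathbf1}
\]
is positive. In that case it is this matrix.
\end{proposition}

\begin{proof}
By Proposition \ref{prop:eq} and \eqref{eq:kac}, a positive spending matrix is an equilibrium exactly when $T=R$. Suppose that this holds, and let $\pi$ be the stationary distribution. Equations \eqref{eq:rec} and \eqref{eq:kac} read $(I-P^{\top})R=J-D$. If $Rv=0$, then $Dv=Jv$, so $v$ is a multiple of $\pi$, and $R\pi>0$ forces $v=0$. Thus $R$ is invertible. Since $(J-D)\pi=0$, the vector $R\pi$ is fixed by $P^{\top}$ and is a positive multiple of $\mathbf1$. The formulas follow.

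Conversely, the formulas give $P^{\top}\mathbf1=\mathbf1$ and $(I-P^{\top})R=J-D$. So $R$ solves \eqref{eq:rec}, and $R=T$.
\end{proof}

\subsection{Discounted utility}

In this subsection only, fix $0<\beta<1$ and let the payoff be
\[
V_j^\beta=(1-\beta)\sum_{t\geq0}\beta^tx_j^t\sum_iP_{ij}U_{ij}.
\]
Purchases in every episode now count, so trade means $P\neq I$. Write $[k]=1+\beta+\cdots+\beta^{k-1}$ and $[\infty]=1/(1-\beta)$.

\begin{theorem}\label{thm:discount}
For every non-negative $U$, the discounted game has an equilibrium $P\neq I$ if and only if at least one of the following holds:
\begin{enumerate}
\item[(i)] for some $k\geq 2$, a cycle of length $k$ has $U_{ij}\geq[k]U_{jj}$ on each of its links $j\to i$;
\item[(ii)] some link $j\to i$ has $U_{ij}\geq[\infty]U_{jj}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $T^\beta_{ij}=(1-\E\beta^{1+\tau_{ij}})/(1-\beta)$, where $\beta^\infty=0$. Summing over the successive visits to $j$ gives
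\[
\sum_{t\geq0}\beta^tx_j^t=\frac{A_j}{1-\sum_iP_{ij}\E\beta^{1+\tau_{ij}}},
\qquad A_j=\sum_ix_i^0\,\E\beta^{\tau_{ij}}>0 .
\]
Hence $V^\beta_j=A_j\sum_iP_{ij}U_{ij}\big/\sum_iP_{ij}T^\beta_{ij}$. Neither $A_j$ nor $T^\beta_{ij}$ depends on column $j$. So $P$ is an equilibrium exactly when each Agent $j$ pays only suppliers $i$ that maximize the ratio $U_{ij}/T^\beta_{ij}$. The ratio of self-production is $U_{jj}$.

Let $P\neq I$ be an equilibrium. Each link with $P_{ij}>0$ has $U_{ij}\geq T^\beta_{ij}U_{jj}$. If these links contain a cycle, then $T^\beta_{ij}\geq[k]$ along a shortest one, of length $k$, and (i) holds. Otherwise $T^\beta_{ij}=[\infty]$ on each of them, and (ii) holds.

For the converse there are three cases. First suppose that $U_{ij}>[\infty]U_{jj}$ for some link. Since $T^\beta_{ij}\leq[\infty]$, every equilibrium has $P_{jj}=0$. An equilibrium exists by the Debreu--Fan--Glicksberg theorem \citep[Theorem 1.2]{fudenberg1991}. That theorem requires nonempty compact convex strategy sets in Euclidean space, and continuous payoffs that are quasi-concave in each player's own strategy. Here $(I-\beta P)^{-1}$ is continuous in $P$, and $V_j^\beta$ is linear-fractional in column $j$.

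In the other two cases $U_{ij}\leq[\infty]U_{jj}$ for all links. A purchase whose currency never returns is then no better than self-production. If (i) holds, take the ring profile of a shortest cycle satisfying (i). Each ring link is at least as good as self-production. If Agent $j$ had a strictly better supplier $i$ on the ring, then $j\to i$ would close a cycle of length $2\leq\ell<k$ with $U_{ij}>[\ell]U_{jj}$. This would be a shorter cycle satisfying (i). Currency spent on any link with an end outside the ring never returns, so the profile is an equilibrium.

Finally, suppose that (i) fails and $U_{ij}=[\infty]U_{jj}$ for some link. Let Agent $j$ spend everything on Agent $i$, and let all others self-produce. Agent $j$ is playing a best response. The only link whose currency would return is $i\to j$. Its ratio $U_{ji}/[2]$ is less than $U_{ii}$, since otherwise $j\to i\to j$ would satisfy (i). So this profile is an equilibrium.
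\end{proof}

\section{Equilibria between AI agents and humans}\label{sec:ai}

We return to undiscounted utility and assume from now on that all $U_{jj}>0$. The agents are divided into a set $\mathcal A$ of AI agents and a set $\mathcal H$ of humans. We say that \emph{AI is useful} if some equilibrium has an active link from a human to an AI agent. By \eqref{eq:active}, this means that some human obtains positive long-term utility from an AI supplier. Equivalently, in some equilibrium a market contains agents of both kinds.

\subsection{AI agents that gain less than a factor of three}

\begin{theorem}\label{thm:below3}
Suppose that all $U_{jj}>0$, and that $U_{ha}<3U_{aa}$ for all $a\in\mathcal A$ and $h\in\mathcal H$. Then AI is useful if and only if some $a\in\mathcal A$ and $h\in\mathcal H$ satisfy
\[
U_{ha}\geq2U_{aa}\qquad\text{and}\qquad U_{ah}\geq2U_{hh}.
\]
\end{theorem}

\begin{proof}
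Such a pair is an admissible cycle of length two, so its ring profile is an equilibrium by Theorem \ref{thm:cycle}.

Conversely, an equilibrium market with both kinds of agents has an active link $a\to h$ from an AI agent to a human. By \eqref{eq:active}, $T_{ha}\leq U_{ha}/U_{aa}<3$, so $\E\tau_{ha}<2$. Thus $\tau_{ha}=1$ with positive probability, and $h\to a$ is active too. Now apply \eqref{eq:active} to both links.
\end{proof}

\textbf{Remarks}: The theorem places no restriction on the gains of humans or on the gains among AI agents. In particular, AI is useless whenever $U_{ha}<2U_{aa}$ for all $a$ and $h$. This contains the impossibility statement in Theorem 6 of \citet{cai2026}, whose hypotheses give $U_{ha}<U_{aa}$. The example after Theorem \ref{thm:cycle}, with $n=g=3$ and one AI agent, shows that the inequality $U_{ha}<3U_{aa}$ must be strict.

\subsection{One AI agent that gains a factor of three}

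The class $\ER$ consists of the problems that reduce in polynomial time to deciding whether a system of polynomial equations and inequalities with integer coefficients has a real solution. It contains NP.

By a \emph{quadratic system} we mean a list of inequalities
\begin{equation}\label{eq:system}
F_t(z)G_t(z)\leq W_t(z),\qquad t=1,\ldots,m,
\end{equation}
where $F_t,G_t,W_t$ are affine functions of $z\in\mathbb R^d$ with rational coefficients. Linear inequalities are the case $F_t=G_t=0$. We require the list to include the bounds $1/2\leq z_i\leq2$ for all $i$.

\begin{theorem}\label{thm:at3}
\begin{enumerate}
\item[(a)] From a quadratic system with solution set $Z$, one can construct in polynomial time a rational $\delta>0$ and an economy with rational utilities, with the following properties. All $U_{jj}$ are positive. There is one AI agent, and each link leaving it has gain $0$ or $3$. There are humans $s_1,\ldots,s_d$ such that, as $P$ ranges over the equilibria in which the AI agent trades, $(x_{s_1},\ldots,x_{s_d})/\delta$ ranges over exactly $Z$.
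\item[(b)] Deciding whether AI is useful, given a rational $U$ with positive diagonal and the set $\mathcal A$, is $\ER$-complete. This remains true with a single AI agent whose gains are at most $3$.
\end{enumerate}
\end{theorem}

We first analyze the kind of economy used in the proof. A \emph{three-layer economy} has one AI agent, labelled $0$, and two disjoint sets of humans. The \emph{sellers} $S$ sell to the AI agent, and the \emph{buyers} $B$ buy from it. Some links $s\to b$ from sellers to buyers are \emph{permitted}, and each of these has a \emph{cap} $c_{bs}\in(0,1)$. Each human $j$ has a \emph{floor} $\theta_j>0$. The utilities are
\begin{gather*}
U_{00}=1,\qquad U_{s0}=3\ \ (s\in S),\qquad U_{0b}=1\ \ (b\in B),\\
U_{jj}=\theta_j\ \ (j\in S\cup B),\\
U_{bs}=1,\quad U_{sb}=1-c_{bs}\qquad(s\to b\text{ permitted}),
\end{gather*}
and all other entries are $0$.

\begin{proposition}\label{prop:layer}
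Consider a three-layer economy.
\begin{enumerate}
\item[(a)] Suppose that the AI agent trades in an equilibrium $P$. Let $K$ be its market, and let $\pi$ be the stationary distribution of $K$, extended by zero. Then sellers in $K$ spend only on permitted links, $\pi(S)=\pi(B)\in(0,1/3]$, and
\begin{align}
\pi_b&=\textstyle\sum_{s\in S}P_{bs}\pi_s &&\text{for }b\in B,\label{eq:balance}\\
\pi_j&\geq\theta_j&&\text{for humans }j\in K,\label{eq:floor}\\
P_{bs}&\leq c_{bs}+2\pi_b&&\text{for permitted }s\to b\text{ with }s\in K.\label{eq:cap}
\end{align}
\item[(b)] Conversely, take positive numbers $(\pi_s)_{s\in S}$ with sum $1/3$, and sellers' columns supported on permitted links. Define $\pi_b$ by \eqref{eq:balance}, and suppose that \eqref{eq:floor} and \eqref{eq:cap} hold with $K$ the set of all agents. Then setting $P_{s0}=3\pi_s$ and $P_{0b}=1$ gives an irreducible equilibrium in which $x_j=\pi_j$ for every human $j$.
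\end{enumerate}
\end{proposition}

\begin{proof}
(a) By \eqref{eq:active}, links of zero utility are not active. So the AI agent buys from some seller, and every seller $s$ it buys from has $T_{s0}\leq3$, that is, $\E\tau_{s0}\leq2$. The link $s\to0$ is not active, so $\tau_{s0}\geq2$. Hence $\tau_{s0}=2$ with probability one. It follows that $s$ spends only on permitted links, and that each buyer it pays spends everything on the AI agent.

These sellers and buyers, together with Agent $0$, form a closed set, which must be $K$. Stationarity gives \eqref{eq:balance} and $\pi(B)=\pi(S)=(1-P_{00})\pi_0$. Therefore $0<\pi(S)\leq1/3$.

Every human $j\in K$ receives utility $1$ per dollar, so $\lambda_j=\pi_j$. Thus \eqref{eq:stable} with $i=j$ is \eqref{eq:floor}. Next, let $b\in K$ be a buyer. By \eqref{eq:kac}, $T_{0b}=1/\pi_b$. By \eqref{eq:rec}, $T_{b'b}=1+1/\pi_b$ for every other buyer $b'\in K$. Hence, for each seller $s\in K$,
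\[
T_{sb}=1+P_{bs}+(1-P_{bs})\Big(1+\frac1{\pi_b}\Big)=2+\frac{1-P_{bs}}{\pi_b}.
\]
For a permitted link $s\to b$, the stability condition $1-c_{bs}\leq\pi_bT_{sb}$ is therefore equivalent to \eqref{eq:cap}. If $b\notin K$, then \eqref{eq:cap} holds because $P_{bs}=0$.

(b) All $\pi_j$ are positive. So the chain is irreducible, and $\pi$, with $\pi_0=1/3$, is its stationary distribution. The AI agent satisfies \eqref{eq:stable} because $\lambda_0=1$ and $T_{s0}=3$. For a seller $s$, the time $T_{bs}=1+T_{0s}$ is the same for all buyers $b$, so it equals $1/\pi_s$ by \eqref{eq:kac}. Hence $\lambda_sT_{bs}=1\geq U_{bs}$. Similarly $\lambda_bT_{0b}=1=U_{0b}$. By the computation in (a), the remaining conditions with non-zero utility are \eqref{eq:floor} and \eqref{eq:cap}. Proposition \ref{prop:eq}(b) completes the proof.
\end{proof}

The proof of Theorem \ref{thm:at3} uses two kinds of buyers. \emph{Auditors} force linear relations among the sellers' currency amounts. \emph{Ordinary buyers} use the products in \eqref{eq:balance} to impose the quadratic inequalities.

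\begin{proof}[Proof of Theorem \ref{thm:at3}]
\emph{Step 1: the sellers.} Put
\[
\delta=\frac{1}{12(d+4m)},\qquad\gamma=\frac12-4\delta .
\]
Replacing $(F_t,G_t,W_t)$ by $(\eta F_t,\eta G_t,\eta^2W_t)$ with $\eta>0$ does not change $Z$. Using a small rational $\eta$ of polynomial bit length, we may assume that $|F_t|,|G_t|,|W_t|\leq\delta/2$ on the box $Q=[0,1/\delta]^d$. Note that $Z\subseteq Q$.

The sellers are $s_0,s_1,\ldots,s_d$ and, for each $t$, four \emph{constraint sellers} $p_t,q_t,r_t,r'_t$. Each constraint seller $e$ has a target amount $\omega_e(z)$, which is affine in $z$:
\begin{align*}
\omega_{p_t}&=\delta,&
\omega_{r_t}&=\delta+\tfrac14(1-4\delta)(W_t-F_t-G_t),\\
\omega_{q_t}&=\delta+\tfrac12(1-4\delta)F_t,&
\omega_{r'_t}&=\tfrac32\delta+\tfrac14(1-2\delta)G_t .
\end{align*}
On $Q$ all these amounts lie in $[\delta/2,2\delta]$. They are chosen so that
\begin{equation}\label{eq:alpha}
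\begin{aligned}
\alpha_t&:=\frac{\gamma+2\omega_{r_t}}{1-2\omega_{p_t}-2\omega_{q_t}}=\frac{1-F_t-G_t+W_t}{2(1-F_t)},\\
\alpha'_t&:=\frac{\gamma+2\omega_{r'_t}}{1-2\omega_{p_t}}=\frac{1+G_t}{2}.
\end{aligned}
\end{equation}
On $Q$ the denominators are positive, $0<\alpha_t<1$, and
\[
\alpha_t+\alpha'_t-1=\frac{W_t-F_tG_t}{2(1-F_t)}.
\]
Consequently, for $z\in Q$,
\begin{equation}\label{eq:key}
z\in Z\quad\Longleftrightarrow\quad\alpha_t(z)+\alpha_t'(z)\geq1\ \text{ for all }t.
\end{equation}

\emph{Step 2: the buyers.} Put
\[
N=8m,\qquad\eps=\frac1{24N},\qquad\mu=\frac{1-\eps}{3N}.
\]
Then $\mu\geq4\eps$. For each constraint seller $e$, consider the affine equation
\begin{equation}\label{eq:target}
\pi_e=\omega_e(\pi_{s_1}/\delta,\ldots,\pi_{s_d}/\delta).
\end{equation}
Move all its terms to one side, multiply the constant term by $3\pi(S)$, and rescale. This gives a linear form $\phi_e(\pi)=\sum_{s\in S}\phi_{es}\pi_s$ with rational coefficients $|\phi_{es}|\leq1/2$. When $\pi(S)=1/3$, equation \eqref{eq:target} is equivalent to $\phi_e(\pi)=0$.

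For each $e$, create two auditors $e^+$ and $e^-$ with floor $\mu$. There are $N$ auditors in all. Every link from a seller to an auditor is permitted, with cap
\[
c_{e^\pm s}=\mu(1\pm\phi_{es})\geq\mu/2 .
\]
For each seller, these caps sum to $N\mu=(1-\eps)/3$.

The ordinary buyers are $y_0$ and, for each $t$, two agents $y_t$ and $y_t'$. The permitted links to them are:
\begin{center}
\renewcommand\arraystretch{1.3}
\begin{tabular}{|l|c|}
\hline
Permitted links & Cap\\ \hline
$p_t\to y_t,\quad p_t\to y'_t,\quad q_t\to y_t$ & $\eps\gamma$\\ \hline
$r_t\to y_t,\quad r'_t\to y'_t,\quad q_t\to y_0,\quad s_i\to y_0\ \ (0\leq i\leq d)$ & $\eps$\\ \hline
\end{tabular}
\end{center}
All sellers and all ordinary buyers have floor $\eps\delta/2$. This completes the construction, which takes polynomial time.

\emph{Step 3: every equilibrium in which the AI agent trades gives a solution.} Take $K$ and $\pi$ from Proposition \ref{prop:layer}(a), and fix a seller $s\in K$. Sum \eqref{eq:cap} over its permitted links into $K$. Since $2\pi(B)\leq2/3$, the caps of these links sum to at least $1/3$. The seller has at most two permitted links to ordinary buyers. So if some auditor were outside $K$, this sum would be at most
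\[
N\mu-\mu/2+2\eps\leq N\mu<1/3.
\]
Hence all auditors belong to $K$.

For an auditor $b$, \eqref{eq:balance} and \eqref{eq:cap} give
\[
\pi_b\leq\sum_sc_{bs}\pi_s+2\pi(S)\pi_b\leq\sum_sc_{bs}\pi_s+\tfrac23\pi_b.
\]
Together with \eqref{eq:floor}, this yields
\[
\mu\leq\pi_{e^\pm}\leq3\mu\big(\pi(S)\pm\phi_e(\pi)\big).
\]
Add the inequalities for the two signs and use $\pi(S)\leq1/3$. We find that every inequality in the last two displays is an equality. Thus $\pi(S)=1/3$ and $\phi_e(\pi)=0$ for all $e$. Also $P_{bs}=c_{bs}+2\mu$ for every auditor $b$ and every seller $s\in K$. Each seller in $K$ therefore spends the share $3N\mu=1-\eps$ on auditors, and exactly $\eps$ on ordinary buyers.

Let $z_i=\pi_{s_i}/\delta$ for $1\leq i\leq d$. Then $z\in Q$, and $\pi_e=\omega_e(z)>0$ for each constraint seller $e$. So all constraint sellers belong to $K$. Fix $t$ and put
\[
\kappa=\gamma+2\pi_{y_t}/\eps,\qquad\kappa'=\gamma+2\pi_{y'_t}/\eps.
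\]
By \eqref{eq:cap}, each of $p_t$ and $q_t$ spends at most the share $\eps\kappa$ on $y_t$, and $p_t$ spends at most $\eps\kappa'$ on $y'_t$. Since $p_t$ spends $\eps$ on these two buyers together, $\kappa+\kappa'\geq1$. The sellers $r_t$ and $r_t'$ spend exactly $\eps$ on $y_t$ and $y'_t$ respectively. So \eqref{eq:balance} gives
\[
\kappa\leq\gamma+2\omega_{r_t}+2\kappa(\omega_{p_t}+\omega_{q_t}),\qquad
\kappa'\leq\gamma+2\omega_{r'_t}+2\kappa'\omega_{p_t}.
\]
By \eqref{eq:alpha}, these say that $\kappa\leq\alpha_t$ and $\kappa'\leq\alpha'_t$. Hence $\alpha_t+\alpha_t'\geq1$ for every $t$, and $z\in Z$ by \eqref{eq:key}.

It follows that all sellers other than $s_0$ have $\pi_s\in[\delta/2,2\delta]$, and so
\begin{equation}\label{eq:s0}
\pi_{s_0}\geq\tfrac13-2\delta(d+4m)=\tfrac16 .
\end{equation}
Thus all sellers belong to $K$. So do $y_0$, $y_t$ and $y'_t$, which are paid by $s_1$, $r_t$ and $r'_t$. Therefore $P$ is irreducible, $x=\pi$, and $(x_{s_1},\ldots,x_{s_d})/\delta=z\in Z$.

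\emph{Step 4: every solution gives an equilibrium.} Let $z\in Z$. Set $\pi_{s_i}=\delta z_i$ for $1\leq i\leq d$, and $\pi_e=\omega_e(z)$ for each constraint seller $e$. Choose $\pi_{s_0}$ so that $\pi(S)=1/3$. As in \eqref{eq:s0}, every seller has $\pi_s\geq\delta/2$, which exceeds its floor.

Let $P_{bs}=c_{bs}+2\mu$ for every seller $s$ and auditor $b$. Since $\phi_e(\pi)=0$ for all $e$, \eqref{eq:balance} gives $\pi_b=\mu/3+2\mu/3=\mu$. So \eqref{eq:floor} and \eqref{eq:cap} hold for the auditors.

Each seller has the share $\eps$ left. Let $p_t$ and $q_t$ each spend $\eps\alpha_t$ on $y_t$. They spend the remaining $\eps(1-\alpha_t)$ on $y'_t$ and on $y_0$ respectively. Every other seller spends $\eps$ on its only ordinary buyer. Each ordinary buyer then has $\pi_b\geq\eps\delta/2$, and every link with cap $\eps$ satisfies \eqref{eq:cap}. For the links $p_t\to y_t$ and $q_t\to y_t$, \eqref{eq:alpha} gives
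\[
\eps\gamma+2\pi_{y_t}=\eps\big(\gamma+2\omega_{r_t}+2\alpha_t(\omega_{p_t}+\omega_{q_t})\big)=\eps\alpha_t,
\]
so \eqref{eq:cap} holds with equality. For $p_t\to y'_t$, condition \eqref{eq:cap} reads
\[
1-\alpha_t\leq\gamma+2\omega_{r'_t}+2(1-\alpha_t)\omega_{p_t}.
\]
This is $1-\alpha_t\leq\alpha'_t$, which holds by \eqref{eq:key}. Proposition \ref{prop:layer}(b) now gives an equilibrium in which the AI agent trades and $x_{s_i}=\delta z_i$. This proves (a).

\emph{Step 5: completeness for $\ER$.} It is $\ER$-complete to decide whether a set of equations of the forms $z_i=1$, $z_i+z_j=z_k$ and $z_iz_j=1$ has a solution in $[1/2,2]^d$ \citep[problem ETR-INV]{abrahamsen2022}. Each such equation is a pair of inequalities of the form \eqref{eq:system}. So (a) proves hardness.

A problem belongs to $\ER$ if its yes-instances are exactly those with a certificate of real numbers accepted by a polynomial-time real RAM algorithm \citep{erickson2020}. Our certificate is $P$. The algorithm checks that $P$ is column-stochastic and finds the markets from its positive entries. It computes $\pi$ and $T$ in each market by solving linear systems. It accepts if every agent belongs to a stable market and some market contains both kinds of agents. This is correct by Proposition \ref{prop:eq}.
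\end{proof}

By Theorem \ref{thm:cycle}, whenever trade is possible at all, it is possible with spending shares $0$ and $1$. Trade with a given AI agent can require arbitrary algebraic numbers.

\begin{corollary}\label{cor:algebraic}
For every real algebraic number $\xi$, there is an economy as in Theorem \ref{thm:at3}(a) in which AI is useful and which has the following property. In every equilibrium $P$ in which the AI agent trades, the field generated by the entries of $P$ contains $\xi$.
\end{corollary}

\begin{proof}
Let $d$ be the degree of $\xi$. Choose an integer $M$ so large that $\zeta=1+\xi/M$ satisfies $\zeta,\ldots,\zeta^d\in[1/2,2]$. Impose $z_k=z_1z_{k-1}$ for $2\leq k\leq d$. Write the minimal polynomial of $\zeta$ as a linear equation in $z_1,\ldots,z_d$, and confine $z_1$ to a rational interval containing $\zeta$ and no other root. The only solution of the resulting quadratic system has $z_1=\zeta$. By Step 3, each equilibrium in question is irreducible and has $x_{s_1}=\delta\zeta$. Its stationary distribution is the unique solution of a linear system over the field generated by the entries of $P$. So that field contains $\zeta$, and hence $\xi$.
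\end{proof}

\subsection{Hard examples that do not depend on exact ties}

The construction above uses exact equalities among utilities. With larger gains, NP-hardness does not need them. We adapt the standard reduction from satisfiability to paths with forbidden pairs \citep{gabow1976}.

Take a 3-CNF formula with $m\geq2$ clauses, and put $L=m+1$. Layer $0$ consists of one AI agent. For $1\leq t\leq m$, layer $t$ has one human for each literal of clause $t$. A \emph{forward link} goes from layer $t$ to layer $t+1$ modulo $L$. A \emph{conflict link} goes from a human to a human in an earlier layer who has the opposite literal.

\begin{theorem}\label{thm:robust}
Let $U$ be any utility matrix with positive diagonal in which forward links have gains in $(L,L+1)$, conflict links have gains above $L^3$, and all other links have gains below $2$. Then AI is useful if and only if the formula is satisfiable.
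\end{theorem}

\begin{proof}
Given a satisfying assignment, choose one true literal in each clause. The chosen humans and the AI agent form a cycle of $L$ forward links. In its ring profile, each agent on the cycle has $\lambda_j>U_{jj}$. No conflict link joins two chosen humans, so every other link within the ring has gain below $2$. Hence the ring is stable, and AI is useful.

Conversely, suppose that the AI agent trades in an equilibrium. By \eqref{eq:active}, only forward and conflict links are active, and each active forward link $j\to i$ has $\E\tau_{ij}<L$. Apply this to an active link leaving the AI agent. We obtain a path of at most $L-1$ active links from layer $1$ back to the AI agent. So short a path must consist of forward links. Thus there is a cycle of active forward links with one agent in each layer.

Suppose that a conflict link $j\to i$ joins two agents of this cycle. Going backwards around the cycle leads from $i$ to $j$ in at most $L-1$ steps, and each step has mean passage time below $L$. The triangle inequality for mean passage times gives $T_{ij}\leq1+(L-1)L\leq L^2$. Applying \eqref{eq:active} to the cycle link leaving $j$ gives $\lambda_j\leq(L+1)U_{jj}/2\leq LU_{jj}$. Stability now gives $U_{ij}\leq L^3U_{jj}$, a contradiction. So the literals on the cycle are consistent, and making them true satisfies every clause.
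\end{proof}

Table \ref{tb:summary} collects the results for undiscounted utility.

\begin{table}[!hbt]
\begin{center}
\small
\renewcommand\arraystretch{1.4}
\begin{tabular}{|p{2.2cm}|p{3.5cm}|p{4.3cm}|c|}
\hline
Question & Utilities & Answer & Theorem\\ \hline
Is trade possible? & Any non-negative $U$ & Exactly when an admissible cycle exists & \ref{thm:cycle}\\ \hline
Is AI useful? & AI gains from humans below $3$ & Exactly when a human--AI pair passes the doubling test & \ref{thm:below3}\\ \hline
Is AI useful? & One AI agent, with gains at most $3$ & $\ER$-complete & \ref{thm:at3}\\ \hline
Is AI useful? & One AI agent, all gains in given open ranges & NP-hard & \ref{thm:robust}\\ \hline
\end{tabular}
\end{center}
\caption{Results for $n$ agents. The last three rows assume that all $U_{jj}>0$.}
\label{tb:summary}
\end{table}

\section{Conclusions and Future Directions}\label{sec:conclusions}

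In this economy, a purchase is worth making only if its gain covers the time that the currency spends away from the buyer. The factor two of \citet{cai2026} is the length of the shortest possible round trip, and a cycle of $k$ agents needs the factor $k$. Such cycles decide whether any trade is possible, however the agents split their spending. Whether humans can benefit from AI agents is a harder question. Pairs decide it as long as the AI agents cannot triple their utility per dollar by buying from humans, and it is $\ER$-complete once they can.

Our results concern fixed spending patterns and the existence of equilibria. They do not say which equilibrium the agents will reach, and without discounting the profile with no trade is always one of them. It would be interesting to know which learning rules lead to trade, and how the conditions change when spending may vary over time as in \citet{yang2026}. We also leave open whether Theorem \ref{thm:at3} holds for a fixed discount factor, and whether hardness without exact ties persists when the gains of the AI agent are bounded by a constant.

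\end{document}
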